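\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theorembodyfont{\rmfamily}
\newtheorem{rem}{Remark}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1.}}{\hfill
  $\blacksquare$\par\medskip}

\def\bbe{{\mathbb E}}
\def\bbp{{\mathbb P}}
\def\bbr{{\mathbb R}}
\begin{document}
\title{Gaussian Isoperimetry and Sharp Tails for Functions of
Infinitely Divisible Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a square integrable infinitely divisible vector without Gaussian
part, and let $f$ be a Lipschitz function whose increments are uniformly
bounded in $L^2$ of the L\'evy measure and satisfy a uniform exponential
moment condition. We show that $f(X)$ obeys the Gaussian isoperimetric
inequality with its exact constant, up to a dimension free additive error of
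optimal order. A second inequality handles the far tail. For bounded
increments, the two results determine the largest possible deviation
probability asymptotically, in the central and in the moderate range.
\end{abstract}

The aim of this note is to bring the concentration inequality of Houdr\'e and
Reynaud-Bouret \cite[Theorem~1]{hr} to a sharp form, in which the exponential
bound is replaced by a Gaussian or a Poisson distribution function.

Throughout, $X\sim ID(\gamma,0,\nu)$ is an infinitely divisible vector in
$\bbr^d$ with L\'evy measure $\nu$, no Gaussian component, and
$\bbe\|X\|^2<+\infty$. The function $f:\bbr^d\to\bbr$ is Lipschitz, and
$$D_uf(x)=f(x+u)-f(x),\qquad
\sigma_f^2=\sup_{x\in\bbr^d}\int|D_uf(x)|^2\nu(du).$$
We discard the trivial case $\sigma_f=0$. Given a measurable $b$ such that
$|D_uf(\cdot)|\le b(u)$ for $\nu$-almost every $u$, set
$$h_f(t)=\sup_{x\in\bbr^d}\int|D_uf(x)|^2\,\frac{e^{tb(u)}-1}{b(u)}\,\nu(du),$$
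the fraction being $t$ when $b(u)=0$. In \cite{hr}, $X$ has independent
components and an exponential moment. Then $\nu$ is carried by the axes,
$b(ue_k)=b_k|u|$, and $h_f$ is finite on an interval $[0,M)$. The main theorem
there is
\begin{equation}\label{hr}
\bbp(f(X)-\bbe f(X)\ge x)\le
\exp\left(-\sup_{0<t<M}\left(tx-\int_0^th_f(s)ds\right)\right),\qquad x>0.
\end{equation}
Independence of the components will not be needed below.

Since $h_f(t)\ge\sigma_f^2t$, the right hand side of \eqref{hr} is never
smaller than $e^{-x^2/2\sigma_f^2}$. The related inequalities of
\cite{bl,w,h,bhp,hmr,bp} also pass through the Laplace transform, and
Chebyshev's inequality then loses a factor which grows with the deviation.
Convex comparison \cite{kmp} and martingale bounds \cite{be} reduce this loss
to a constant, but they do not remove it (see Remark~\ref{rem2}). For Gaussian
vectors the exact answer is the isoperimetric inequality \cite{bor,st}. We
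prove its analogue under the hypotheses of \eqref{hr}.

We recall the covariance representation of \cite{hpas}, see
\cite[Lemma~1]{hr}, in the form in which it will be used.

\begin{lem}\label{cov}
There are random vectors $(U,V)$, with laws indexed by $\alpha\in[0,1]$, such
that $U$ and $V$ both have the law of $X$ and, for all Lipschitz $f_1,f_2$,
$${\rm Cov}(f_1(X),f_2(X))=\int_0^1\bbe_\alpha\left[\int
D_uf_1(U)\,D_uf_2(V)\,\nu(du)\right]d\alpha.$$
\end{lem}

Let $Z$ be a standard normal variable, with density $\phi$ and distribution
function $\Phi$. The letter $C$ stands for absolute constants, which may
change from line to line. We index the quantiles of $f(X)$ on the Gaussian
scale:
$$Q(z)=\inf\{s:\bbp(f(X)\le s)\ge\Phi(z)\},\qquad z\in\bbr.$$
Thus $Q(0)$ is a median and $Q(Z)$ has the law of $f(X)$. In these terms,
Gaussian isoperimetry says that if $X$ is standard normal and $f$ is
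$\sigma$-Lipschitz, then $Q$ is $\sigma$-Lipschitz. Here is our main result.

\begin{thm}\label{thm1}
Let $\sigma,R>0$ be such that, for all $x\in\bbr^d$,
\begin{equation}\label{hyp}
\int|D_uf(x)|^2\nu(du)\le\sigma^2,\qquad
\int|D_uf(x)|^2e^{|D_uf(x)|/R}\nu(du)\le3\sigma^2.
\end{equation}
Then, for all real $y\le z$,
\begin{equation}\label{main}
Q(z)-Q(y)\le\sigma(z-y)+CR\left(y^2+z^2+\log\left(2+\frac\sigma R\right)\right).
\end{equation}
\end{thm}

The hypotheses of \cite[Theorem~1]{hr} always imply \eqref{hyp}, with
$\sigma=\sigma_f$. Indeed, since $e^v\le(e^{2v}-1)/2v$, the second integral in
\eqref{hyp} is at most $(R/2)h_f(2/R)$. By dominated convergence,
$h_f(t)/t\to\sigma_f^2$ as $t\to0$. So one can take $R=2/t$, for any $t$ with
$h_f(t)\le3\sigma_f^2t$. If $|D_uf|\le R$ for $\nu$-almost every $u$, the
second condition in \eqref{hyp} follows from the first.

We first prove the theorem for $f(X)$ blurred by an independent noise, and
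then remove the noise one scale at a time. Let $\xi$ be independent of $X$,
with the logistic distribution function $(1+e^{-s})^{-1}$, and let
$$G_\delta(s)=\bbp(f(X)+\delta\xi\le s),\qquad
Q_\delta(v)=G_\delta^{-1}(\Phi(v)).$$
It is essential that the relative error in the next lemma is $\delta^{-2}$ and
not $\delta^{-1}$.

\begin{lem}\label{smooth}
There are absolute constants $C_0,C_1$ with the following property. Assume
\eqref{hyp} with $R=1$. Let $L\ge\log(2+\sigma)$ be such that
$\sigma^2\ge C_0L$, and put $\delta_*=(\sigma^2/L)^{1/4}$. Then, for
$4\le\delta\le\delta_*$ and $|v|\le2\sqrt L$,
\begin{equation}\label{slope}
Q_\delta'(v)\le\sigma_\delta:=\sigma(1+C_1\delta^{-2}).
\end{equation}
\end{lem}

\begin{proof}
For $C_0$ large, $L\ge1$, and both $\delta_*$ and $\sigma=\delta_*^2\sqrt L$
are large. Let $I=\phi\circ\Phi^{-1}$, so that $I'=-\Phi^{-1}$ and
$I''=-1/I$. For an absolute constant $C_2$ to be chosen, put
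$$\eta=\frac{\phi(2\sqrt L)}{\sigma^2},\qquad
S(t)=\sqrt{64\delta^2L+\sigma^2(1+C_2\delta^{-2})t}+C_2\sqrt L,
\qquad 0\le t\le1.$$
Then
\begin{equation}\label{ode}
2SS'\ge\sigma^2\left(1+\frac{C_2}{\delta^2}+\frac{C_2\sqrt L}S\right).
\end{equation}
Also $S(1)\le\sigma(1+C\delta^{-2})$, because
$\delta^2L/\sigma\le\sqrt L\le\sigma/\delta^2$. We claim that
\begin{equation}\label{claim}
G_\delta'(s)\ge\frac{I(G_\delta(s))}{S(1)}-\eta,\qquad s\in\bbr.
\end{equation}
For $|v|\le2\sqrt L$, this gives $1/Q_\delta'(v)\ge1/S(1)-\sigma^{-2}$. Hence
$Q'_\delta(v)\le S(1)+C$, and \eqref{slope} follows since
$\sigma/\delta^2\ge1$.

The conditions \eqref{hyp} are preserved when $f$ is truncated and when $\nu$
is restricted to $\{\|u\|>1/n\}$. Moreover, \eqref{claim} is preserved under
convergence in law of $f(X)$. We may therefore assume that $f$ is bounded,
that $\nu$ is finite, and that $X$ is a translate of $X_1$. Here $(X_t)$ is
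the compound Poisson process with generator
$\mathcal A\varphi=\int D_u\varphi\,\nu(du)$.

Let $K$ and $k=K(1-K)/\delta$ be the distribution function and the density of
$\delta\xi$. Differentiating gives
\begin{equation}\label{kernel}
|k'|\le k/\delta,\qquad|k''|\le k/\delta^2,\qquad
k(s+r)\le k(s)e^{|r|/\delta}.
\end{equation}
Define
$$G(t,x,s)=\bbe K(s-f(x+X_t)),\qquad p=\partial_sG,\qquad
Y=\frac{I(G)}{S(t)}-p.$$
To get \eqref{claim}, we show that $Y\le\eta$ everywhere.

Write $m=\min(G,1-G)$ and $G=\Phi(v)$. At a point where $Y>\eta$ we have
$\phi(v)>\eta$, so $v^2\le8L$. The Mills ratio bound $\phi(v)/m\le1+|v|$ then
shows that
\begin{equation}\label{bad}
Y>\eta\quad\Longrightarrow\quad p\le\frac{I(G)}S,\quad
|I'(G)|\le4\sqrt L,\quad\frac{I(G)}m\le4\sqrt L.
\end{equation}
At $t=0$ we have $p\ge m/2\delta$ and $S\ge8\delta\sqrt L$, so the last
inequality would force $Y\le0$. Thus $Y\le\eta$ at $t=0$.

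Next, fix $(t,x)$, and suppose that $Y(t,x,\cdot)$ attains its maximum at $s$,
with a value larger than $\eta$. We show that at this point
\begin{equation}\label{sub}
\partial_tY\le\mathcal AY.
\end{equation}
Let $H_u=G(t,x+u,s)-G(t,x,s)$. Both $G$ and $p$ are annihilated by
$\partial_t-\mathcal A$, so
\begin{equation}\label{drift}
S\,(\partial_t-\mathcal A)Y=\int B_u\,\nu(du)-\frac{S'}SI(G),
\end{equation}
where
$$B_u=I(G)+I'(G)H_u-I(G+H_u)=H_u^2\int_0^1\frac{1-r}{I(G+rH_u)}\,dr.$$
By concavity, $I(G+rH_u)$ is at least $(1-r)I(G)$, and also at least
$(1-|H_u|/m)I(G)$. Using the first bound when $|H_u|>m/2$ and the second one
otherwise, we get
\begin{equation}\label{breg}
B_u\le\frac{H_u^2}{2I(G)}\left(1+\frac{2|H_u|}m\right).
\end{equation}

To estimate $H_u$, let $\bbe^*$ be the expectation for the probability density
$k(s-f(x+X_t))/p$, which does not depend on $u$. Set
$$D=D_uf(x+X_t),\qquad\rho=\frac{k'}k(s-f(x+X_t)),$$
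and
$$q_u=-H_u/p,\qquad a_u=\bbe^*D,\qquad n_u=\bbe^*\big[D^2e^{|D|}\big].$$
Since $\partial_sY=0$, we have $\bbe^*\rho=\partial_sp/p=I'(G)/S$. Hence
\begin{equation}\label{rho}
|\rho|\le\frac1\delta,\qquad|\bbe^*\rho|\le\frac{4\sqrt L}S.
\end{equation}
Taylor's formula for $K$, together with \eqref{kernel}, gives
\begin{gather*}
|q_u|\le\bbe^*\big[|D|e^{|D|/\delta}\big],\qquad
|q_u-a_u|\le\frac1{2\delta}\bbe^*\big[D^2e^{|D|/\delta}\big],\\
\left|q_u-a_u+\tfrac12\bbe^*[\rho D^2]\right|\le
\frac1{6\delta^2}\bbe^*\big[|D|^3e^{|D|/\delta}\big].
\end{gather*}
As $\delta\ge4$, the quantities $\bbe^*[|D|^3e^{3|D|/\delta}]$ and
$\bbe^*[D^4e^{2|D|/\delta}]$ are at most $Cn_u$. By H\"older's inequality, it
follows that $|q_u|^3\le Cn_u$ and that
$$q_u^2=a_u^2+2a_u(q_u-a_u)+(q_u-a_u)^2\le
a_u^2+\big|a_u\bbe^*[\rho D^2]\big|+C\delta^{-2}n_u.$$
Now write $\bbe^*[\rho D^2]=a_u^2\,\bbe^*\rho+\bbe^*[\rho(D-a_u)(D+a_u)]$. By
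the Cauchy--Schwarz inequality,
\begin{align*}
\big|a_u\bbe^*[\rho D^2]\big|
&\le|a_u|^3|\bbe^*\rho|+\frac2\delta\sqrt{{\rm Var}^*D}\;\bbe^*D^2\\
&\le|a_u|^3|\bbe^*\rho|+{\rm Var}^*D+\delta^{-2}\bbe^*D^4.
\end{align*}
The variance combines with $a_u^2$ to give exactly $\bbe^*D^2$. With
\eqref{rho}, we obtain
$$q_u^2\le\bbe^*D^2+C\left(\frac1{\delta^2}+\frac{\sqrt L}S\right)n_u.$$
By \eqref{hyp}, $\int\bbe^*D^2\,\nu(du)\le\sigma^2$ and
$\int n_u\,\nu(du)\le3\sigma^2$. So \eqref{breg} and \eqref{bad} yield
$$\int B_u\,\nu(du)\le\frac{I(G)}{2S^2}\,\sigma^2
\left(1+\frac C{\delta^2}+\frac{C\sqrt L}S\right),$$
where $C$ does not depend on $C_2$. Choose $C_2$ equal to this constant. Then
\eqref{ode} and \eqref{drift} prove \eqref{sub}.

Finally, let $\bar Y(t,x)=\max(\eta,\sup_sY(t,x,s))$ and
$\Theta(t)=\sup_x\bar Y(t,x)-\eta$. Since $f$ is bounded, only the $s$ in a
fixed compact interval matter, and $\bar Y$ is bounded and Lipschitz in $t$,
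uniformly in $x$. Let $t\in(0,1)$ be a point of differentiability of
$\bar Y(\cdot,x)$. If $\bar Y(t,x)=\eta$, the derivative vanishes. Otherwise
it equals $\partial_tY$ at a maximizing $s$, and by \eqref{sub} it is at most
$\nu(\bbr^d)\Theta(t)$. Since $\Theta(0)=0$, we get
$\Theta(t)\le\nu(\bbr^d)\int_0^t\Theta(r)dr$. By Gronwall's lemma,
$\Theta\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
By scaling, let $R=1$, and put $L=y^2+z^2+\log(2+\sigma)$. We may enlarge the
constant $C_0$ of Lemma~\ref{smooth}, and do so below without further mention.

Suppose first that $\sigma^2<C_0L$. If $f$ is bounded and centered, then
Lemma~\ref{cov}, the Cauchy--Schwarz inequality and \eqref{hyp} give
$\bbe fe^{tf}\le\sqrt3\,\sigma^2t\,\bbe e^{tf}$ for $0\le t\le1/2$. Integrate,
apply the result to $\pm f$, and remove the boundedness by Fatou's lemma. This
gives $\bbe e^{\pm(f-\bbe f)/2}\le e^{\sigma^2/4}$. Hence
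$|Q(v)-\bbe f|\le\sigma^2/2+C(1+v^2)$ for all $v$, and $Q(z)-Q(y)\le CL$.

Suppose now that $\sigma^2\ge C_0L$, and let $W=2\sqrt L$. The characteristic
function of $\xi$ is $\pi t/\sinh\pi t$. Therefore $2\xi$ has the law of
$\xi+\xi'$, where $\xi'$ is independent of $\xi$ with density
$(2\pi\cosh(s/2))^{-1}$. Since $L\ge1$ and $\sigma\le e^L$,
\begin{equation}\label{leak}
\max\big(\bbp(|\xi|>10L),\,\bbp(|\xi'|>10L)\big)\le2e^{-5L}
\le\frac{\phi(W)}\sigma.
\end{equation}

Let us compare the scales $\delta$ and $2\delta$, for
$4\le\delta\le\delta_*/2$. Put
$$T=10L\delta,\qquad\tau=T/\sigma_\delta,\qquad\theta=\delta/\sigma_\delta.$$
From $\sigma=\delta_*^2\sqrt L$ we get $2\tau\le\sqrt L$, $W\theta\le1/4$ and
$\theta^2\sqrt L\le1/\sigma$. Fix $|v|\le\sqrt L$, and let $s=Q_\delta(v)$ and
$v_1=v+\tau$. By \eqref{slope}, $G_\delta(s+r)\ge\Phi(v+r/\sigma_\delta)$ for
$0\le r\le2T$. So, by \eqref{leak},
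$$G_{2\delta}(s+T)=\bbe\,G_\delta(s+T-\delta\xi')\ge
\bbe\,\Phi(v_1-\theta\xi')-\frac{\phi(W)}\sigma.$$
The variable $\xi'$ is centered, and
$|\Phi''(v_1+r)|\le(W+|r|)e^{W|r|}\phi(v_1)$. Taylor's formula thus gives
$\bbe\,\Phi(v_1-\theta\xi')\ge\Phi(v_1)-C\theta^2\sqrt L\,\phi(v_1)$.
Consequently,
$$G_{2\delta}(s+T)\ge\Phi(v_1)-\frac C\sigma\,\phi(v_1)\ge
\Phi\left(v_1-\frac{2C}\sigma\right),$$
the last step being valid because $W/\sigma=2/\delta_*^2$ is small. Applying
\eqref{slope} at the scale $2\delta$, we find $Q_{2\delta}(v_1)\le s+T+C$.
Since $T-\sigma\tau\le CL/\delta$, this reads
\begin{equation}\label{up}
Q_{2\delta}(v+\tau)\le Q_\delta(v)+\sigma\tau+C(1+L/\delta).
\end{equation}
The same inequality for $-f$ is
\begin{equation}\label{down}
Q_{2\delta}(v-\tau)\ge Q_\delta(v)-\sigma\tau-C(1+L/\delta).
\end{equation}

Now let
$$\Delta_\delta=\sup_{-\sqrt L\le v\le v'\le\sqrt L}
\big\{Q_\delta(v')-Q_\delta(v)-\sigma(v'-v)\big\}\ge0.$$
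If $v'-v\le2\tau$, the expression in braces is at most
$2\tau(\sigma_\delta-\sigma)\le CL/\delta$, by \eqref{slope}. If $v'-v>2\tau$,
apply \eqref{up} at $v$ and \eqref{down} at $v'$. In both cases we obtain
$$\Delta_\delta\le\Delta_{2\delta}+C(1+L/\delta).$$
Iterate from $\delta=4$ up to the power of two $\bar\delta$ which lies in
$(\delta_*/2,\delta_*]$. There are at most $\log_2\sigma\le CL$ steps, and the
terms $L/\delta$ add up to at most $L$. At the last scale, \eqref{slope} gives
$\Delta_{\bar\delta}\le2\sqrt L\,C_1\sigma/\bar\delta^2\le CL$. Therefore
$\Delta_4\le CL$.

It remains to compare $Q$ with $Q_4$. For $|v|\le\sqrt L$, \eqref{leak} gives
\begin{align*}
\bbp\big(f(X)\le Q_4(v+2/\sigma)+40L\big)
&\ge\Phi(v+2/\sigma)-\phi(W)/\sigma>\Phi(v),\\
\bbp\big(f(X)\le Q_4(v-2/\sigma)-40L\big)
&\le\Phi(v-2/\sigma)+\phi(W)/\sigma<\Phi(v).
\end{align*}
With \eqref{slope}, this shows that $|Q(v)-Q_4(v)|\le CL$. Since
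$|y|,|z|\le\sqrt L$, we conclude that $Q(z)-Q(y)\le\sigma(z-y)+CL$.
\end{proof}

Our first corollary turns \eqref{main} into tail estimates. It also shows that
$f(X)$ is close to a Lipschitz image of a single Gaussian variable. Let
$$\psi(z)=\bbe(z-Z)^+=z\Phi(z)+\phi(z),$$
which is an increasing bijection from $\bbr$ onto $(0,\infty)$.

\begin{cor}\label{cor1}
Assume \eqref{hyp}, and let $\kappa(z)=CR(z^2+\log(2+\sigma/R))$, with $C$ a
large enough absolute constant. Then
\begin{align}
\bbp\big(f(X)>Q(0)+\sigma z+\kappa(z)\big)&\le1-\Phi(z),\qquad z\ge0,
\label{med}\\
\bbp\big(f(X)>\bbe f(X)+\sigma\psi(z)+\kappa(z)\big)&\le1-\Phi(z),
\qquad z\in\bbr.\label{mean}
\end{align}
Moreover, there is a nondecreasing function $\chi$, with Lipschitz constant
$\sigma$, such that $|Q(Z)-\chi(Z)|\le\kappa(Z)$.
\end{cor}

\begin{proof}
We have $\bbp(f(X)>Q(z))\le1-\Phi(z)$. For \eqref{med}, take $y=0$ in
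\eqref{main}. For \eqref{mean}, bound $Q(z)-\bbe f(X)$ by
$\bbe[(Q(z)-Q(Z)){\bf 1}_{Z<z}]$ and use \eqref{main} with $y=Z$. Finally, let
$\chi(z)=\inf_y\{Q(y)+\kappa(y)+\sigma(z-y)^+\}$. The choice $y=z$ gives
$\chi\le Q+\kappa$. The monotonicity of $Q$ and \eqref{main} give
$\chi\ge Q-\kappa$.
\end{proof}

\begin{rem}\label{rem1}
(i) Each term in \eqref{main} is needed. Let $X$ be Poisson with mean
$\sigma^2$ and $f(x)=x$, so that $R=1$ is admissible. By Cram\'er's theorem,
$Q(z)-Q(0)=\sigma z+(1/6+o(1))z^2$ when $z\to\infty$ and $z=o(\sigma)$. Hence
neither the coefficient of $\sigma$ nor the order of the quadratic term can be
improved.

For the logarithm, let $X$ have two independent Poisson components with means
$1$ and $\lambda$. Put $\ell=\frac12\log\lambda$ and
$f(x)=\ell x_1+(x_2-A)^+$. For $\lambda$ large, \eqref{hyp} holds with $R=1$
and $\sigma^2=\sigma_f^2=\lambda+\ell^2$. As $A\to\infty$, the law of $f(X)$
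tends to that of $\ell$ times a Poisson variable with mean one. Its quantile
function jumps by $\ell\sim\log\sigma$ at the level $1/e$.

(ii) Theorem~\ref{thm1} contains the Gaussian isoperimetric inequality. Take
$X$ centered with $\nu=\varepsilon^{-2}\sum_k\delta_{\varepsilon e_k}$, and
$f$ a $1$-Lipschitz function with bounded second derivatives. Then
\eqref{hyp} holds with $\sigma=1+O(\varepsilon)$ and $R=\varepsilon$, and one
lets $\varepsilon\to0$. In the same limit, \eqref{hr} only gives
$e^{-x^2/2}$.

(iii) The idea of following $I(G)$ along a semigroup is due to Bakry and
Ledoux \cite{bal}, after Bobkov's inequality on the discrete cube \cite{bo}.
What is added here is the use of the stationarity in $s$, which cancels the
first order effect of the jumps, and the removal of the noise through dyadic
scales. Isoperimetric constants on Poisson space are estimated in \cite{hp}.
For enlargements in product spaces with an additive metric or cost, exact
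logarithmic asymptotics are found in \cite{abs,y}.
\end{rem}

The constant $C$ makes \eqref{mean} ineffective far in the tail. For that
range we return to the function $h_f$, and replace the single exponential used
in \cite{hr} by a truncated mixture of exponentials. The downward increments
of $f$ enter through
$$\varepsilon(r)=\frac1{\sigma_f}\sup_{x\in\bbr^d}\left(\int|D_uf(x)|^2
{\bf 1}_{D_uf(x)<-r}\,\nu(du)\right)^{1/2},\qquad r\ge0.$$
This quantity vanishes if $D_uf\ge-r$ for $\nu$-almost every $u$. It is at
most $\sqrt3\,e^{-r/2R}$ if \eqref{hyp} holds with $\sigma=\sigma_f$.

\begin{thm}\label{thm2}
Let $0<M\le+\infty$ and let $h\ge h_f$ be finite and continuous on $[0,M)$.
Put
$$\Lambda(t)=\int_0^th(v)dv,\qquad g(s)=\int_0^Me^{ts-\Lambda(t)}dt,
\qquad F=f(X)-\bbe f(X).$$
Then, for all $s>0$ and $r\ge0$,
\begin{equation}\label{mix}
(1-\varepsilon(r))\,\bbe\big[(1+g(s)F){\bf 1}_{F\ge s+r}\big]\le1.
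\end{equation}
In particular, if $D_uf\ge0$ for $\nu$-almost every $u$, then for all $s>0$,
\begin{equation}\label{mono}
\bbp(F\ge s)\le\frac1{1+sg(s)}\le
\exp\left(-\sup_{0<t<M}(ts-\Lambda(t))\right).
\end{equation}
\end{thm}

\begin{proof}
Since $h(t)\ge\sigma_f^2t$, the function $g$ is finite. It is also positive,
increasing and convex. Integrating the derivative of
$t\mapsto e^{ty-\Lambda(t)}$ gives
\begin{equation}\label{stein}
\int_0^Mh(t)e^{ty-\Lambda(t)}dt\le1+yg(y),\qquad y\in\bbr.
\end{equation}
In particular, $\sigma_f^2g'(s)\le1+sg(s)$.

We may assume that $\bbe f(X)=0$. The function $g_s(y)=g(y\wedge s)$ is
bounded and Lipschitz, so Lemma~\ref{cov} gives
$$\bbe Fg_s(F)\le\int_0^1\bbe_\alpha\Gamma\,d\alpha,\qquad
\Gamma=\int|D_uf(U)|\,|D_u(g_s\circ f)(V)|\,\nu(du).$$
Write $y=f(V)$ and $y'=y\wedge s$. By convexity,
$$|D_u(g_s\circ f)(V)|\le g(y'+|D_uf(V)|)-g(y')
=\int_0^M\big(e^{t|D_uf(V)|}-1\big)e^{ty'-\Lambda(t)}dt.$$
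As in \cite{hr}, the Cauchy--Schwarz inequality shows that
$$\int|D_uf(U)|\big(e^{t|D_uf(V)|}-1\big)\nu(du)\le
\int|D_uf(U)||D_uf(V)|\frac{e^{tb(u)}-1}{b(u)}\nu(du)\le h(t).$$
Hence, by \eqref{stein},
$$\Gamma\le1+y'g(y')\le1+yg_s(y).$$

If $y\ge s+r$, we can do better. In that case $D_u(g_s\circ f)(V)$ vanishes
unless $D_uf(V)<-r$, and its absolute value is at most $g'(s)|D_uf(V)|$.
Therefore
$$\Gamma\le\varepsilon(r)\sigma_f^2g'(s)\le\varepsilon(r)(1+yg(s)).$$
Since $V$ has the law of $X$, the two bounds combine into
$$\bbe Fg_s(F)\le1+\bbe Fg_s(F)-(1-\varepsilon(r))\,
\bbe\big[(1+g(s)F){\bf 1}_{F\ge s+r}\big].$$
This is \eqref{mix}, and the case $r=0$ gives the first inequality in
\eqref{mono}. For the second one, note that for all $0<t<M$,
$$sg(s)\ge\int_0^t(s-h(v))e^{vs-\Lambda(v)}dv=e^{ts-\Lambda(t)}-1.$$
\end{proof}

Together, the two theorems solve asymptotically the extremal problem behind
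the Bennett type bound of \cite[Corollary~1]{hr}. For $\lambda>0$, let
$$\Pi_\lambda(x)=\sup\,\bbp(f(X)-\bbe f(X)\ge x),$$
where the supremum runs over all $d$, $X$ and $f$ such that
$\sigma_f^2\le\lambda$ and $|D_uf|\le1$ for $\nu$-almost every $u$. Let
$\Pi_\lambda^+$ be the same supremum under the stronger condition
$0\le D_uf\le1$.

\begin{cor}\label{cor2}
Let $N$ be a Poisson variable with mean $\lambda$.

{\rm(i)} For every $z\in\bbr$,
$\lim_{\lambda\to\infty}\Pi_\lambda\big(\sqrt\lambda\,\psi(z)\big)=1-\Phi(z)$.

{\rm(ii)} For every $\lambda>0$ and every integer $k>\lambda$,
$$\bbp(N\ge k)\le\Pi_\lambda^+(k-\lambda)\le
\left(1+\frac\lambda{(k-\lambda)^2}\right)\bbp(N\ge k),$$
and the same upper bound holds for $\Pi_\lambda(k+1-\lambda)$.

{\rm(iii)} If $x/\sqrt\lambda\to\infty$ and $x/\lambda\to0$, then
$\Pi_\lambda(x)/\bbp(N\ge\lambda+x)\to1$.
\end{cor}

\begin{proof}
(i) Apply \eqref{mean} with $\sigma=\sqrt\lambda$ and $R=1$, at a level
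$z'<z$. It bounds the upper limit by $1-\Phi(z')$. Conversely, for $z'>z$,
take $f(N)=\min(N,\lambda+z'\sqrt\lambda)$. On the event
$\{N\ge\lambda+z'\sqrt\lambda\}$ we have
$$f(N)-\bbe f(N)=\bbe(\lambda+z'\sqrt\lambda-N)^+
=\sqrt\lambda\,(\psi(z')+o(1)).$$
So the lower limit is at least $1-\Phi(z')$. Now let $z'\to z$.

(ii) The lower bound is given by $N$ itself. For the upper bounds, use
Theorem~\ref{thm2} with $b\equiv1$, $h(t)=\lambda(e^t-1)$ and $s=k-\lambda$.
Take $r=0$ for $\Pi_\lambda^+$ and $r=1$ for $\Pi_\lambda$, so that
$\varepsilon(r)=0$. Both quantities are then at most $1/(1+sg(s))$. Put
$P=\bbp(N\ge k)$ and $E=\bbe[N-\lambda\mid N\ge k]\ge s$. Then
$PE=\lambda\bbp(N=k-1)$, and the substitution $w=\lambda e^t$ gives
\begin{equation}\label{pois}
g(s)=\frac{e^\lambda}{\lambda^k}\int_\lambda^\infty w^{k-1}e^{-w}dw
=\frac{\bbp(N<k)}{\lambda\bbp(N=k-1)}=\frac{1-P}{PE}.
\end{equation}
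Hence $1+sg(s)\ge s/(PE)$. For $j\ge k$ we have
$\bbp(N\ge j+1)\le\frac\lambda{k+1}\bbp(N\ge j)$. Summing the geometric series
gives $E\le s+\lambda/s$, which proves the claim.

(iii) Choose $k$ with $k+1\le\lambda+x<k+2$. By (ii),
$$\bbp(N\ge k+2)\le\bbp(N\ge\lambda+x)\le\Pi_\lambda(x)
\le(1+o(1))\bbp(N\ge k).$$
By Jensen's inequality,
$$\frac{\bbp(N\ge k+1)}{\bbp(N\ge k)}
=\bbe\left[\frac\lambda{N+1}\,\Big|\,N\ge k\right]
\ge\frac\lambda{\lambda+E+1}\longrightarrow1,$$
and the same holds with $k+1$ in place of $k$.
\end{proof}

\begin{rem}\label{rem2}
(i) By \eqref{pois}, equality holds in \eqref{mix} for $F=N-\lambda$, $r=0$
and every $s=k-\lambda>0$. For nonnegative increments, \eqref{mono} improves
on \eqref{hr} at every $s$. In the range of Corollary~\ref{cor2} (iii), the
bound \eqref{hr} with $\lambda(e^t-1)$ for $h_f$ is too large by a factor of
order $x/\sqrt\lambda$. This is the missing factor studied by Talagrand
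\cite{t} for sums of independent variables. For functions of Gaussian vectors,
it was recovered from the covariance representation by Bobkov, G\"otze and
Houdr\'e \cite{bgh}, and Theorem~\ref{thm2} carries their idea over to jumps.
The function $g$ plays the role of the solution of Stein's equation.

(ii) The martingale inequality of \cite{be} involves the constant $e^2/2$
where Corollary~\ref{cor2} (ii) has $1+\lambda/(k-\lambda)^2$. Convex
comparison alone, as in \cite{kmp}, cannot bring the constant down to one.
Indeed, the variable $\bbe[Z\mid{\bf 1}_{Z\ge z}]$ is dominated by $Z$ in the
convex order. It takes the value $x=\phi(z)/(1-\Phi(z))$ with probability
$1-\Phi(z)$, and $(1-\Phi(z))/(1-\Phi(x))\to e$ as $z\to\infty$.

(iii) In \eqref{hyp}, the directions in which $f$ varies may depend on $x$, so
the results go beyond functions with small coordinatewise Lipschitz constants.
For example, let the components of $X$ be iid Poisson with mean one. Let
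$f(x)=\min_{B\in\mathcal B}\sum_{k\in B}x_k$, where $\mathcal B$ is any
nonempty family of sets with at most $n$ elements. This is one of the infima
considered in \cite{hr}. If $\hat B$ attains the minimum at $x$, then
$0\le D_{e_k}f(x)\le{\bf 1}_{k\in\hat B}$. Hence $\sigma_f^2\le n$, whereas
$\sum_kb_k^2$ can be as large as $d$. Whatever $d$ and $\mathcal B$,
$$Q(z)-Q(y)\le\sqrt n\,(z-y)+C(y^2+z^2+\log(2+n)),\qquad y\le z,$$
and the upper tail of $f(X)$ obeys Corollary~\ref{cor2} (ii) with $\lambda=n$.
\end{rem}

\medskip

Two questions are left open. The logarithm in \eqref{main} is necessary under
\eqref{hyp}, but we do not know whether it is needed for bounded increments.
Nor do we know whether the shift by one jump in Corollary~\ref{cor2} (ii) can
be dispensed with when the increments take both signs. It is asymptotically
negligible in the range of Corollary~\ref{cor2} (iii), but not for deviations
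of order $\lambda$ or larger.

\end{document}
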